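# A SHORT PROOF OF MUON'S ADVANTAGE UNDER DATA-INDUCED CURVATURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon replaces a matrix gradient by its polar factor. A recent paper proves that, on a quadratic network with non-centered anisotropic Gaussian inputs, Muon with line search retains a strictly smaller fraction of the empirical loss than gradient descent at every step of a finite horizon. We give a shorter, elementary proof with the same gap. On the population quadratic, Muon is alternating projection between two lines, and gradient descent is controlled by a tangent-plane inequality and Cauchy–Schwarz. The sample enters only through its fourth-moment tensor, which we bound by counting. No Hermite expansion, hypercontractivity or matrix concentration inequality is needed. The proof also removes the ambient dimension from the sample size and yields the companion comparison with SignGD.

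## 1 Introduction

### 1.1 Background and Motivation

Muon [8] gives all singular directions of an update the same magnitude. The paper [2] exhibits a nonlinear learning problem in which this provably helps. A large input mean makes one parameter direction much more curved than the others, and Muon then beats gradient descent (GD) from a suitable local initialization. The main result [2, Theorem 4.1] gives an explicit gap between the successive loss ratios of the two methods on a fixed sample. Its proof takes about a dozen pages.

**Main results.** We prove that theorem in full, under weaker conditions on the sample size and the horizon. Like [2], we solve a quadratic model and then perturb it. The individual steps change as follows.

| Step | In [2] | Here |
|---|---|---|
| Signs of the initial gradient | Estimates of a rational function of the parameters | One identity for a rank-one-plus-diagonal matrix |
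| Muon on the quadratic | Explicit orbit formulas | Projections between two lines |
| First GD step | Schur complement and an auxiliary monotone function | One tangent-plane inequality |
| Later GD steps | Moment-determinant identity | Cauchy–Schwarz |
| Sampling error | Hermite basis, hypercontractivity, matrix Rosenthal inequality, two events | One moment count, one event |
| Stability of line search | Oblique projections, an intermediate step, two-sided step bounds | Comparison of one derivative with a linear function |

Two observations account for much of the saving. First, the hypothesis on the mean forces a curvature separation by a factor of four, so the separation parameter tracked in [2] is bounded below by a constant. Second, the theorem tolerates fixed powers of its condition number, and that number bounds the normalized second moment of the input. A crude Euclidean bound on the fourth-moment tensor therefore suffices. A further, purely notational, saving comes from leaving universal exponents unnamed.

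### 1.2 Related Work

The proof in [2] is the only earlier proof of the theorem that we know. From it we take the model, the two-stage plan, the two-periodic orbits, the use of entrywise positivity of the curvature matrix, the coupling with an aligned input, and the induction on relative errors.

Gonon et al. [7], Shulgin et al. [10] and Wang et al. [11] compare polar and gradient steps on quadratics. Those results do not cover the present nonlinear empirical objective.

Monotonicity of the GD loss ratios belongs to the classical theory begun by Akaike [1] and Forsythe [6]. Pronzato et al. [9, Section 2.4] prove it with a moment determinant, as does [2]. Our argument by orthogonality and Cauchy–Schwarz is a known device for restarted Krylov methods; see [5]. The polar perturbation bound that we use is due to Chen and Sun [3], and we include the trace proof found in [2]. Our concentration argument is the standard moment method; much finer dimension-free tensor bounds appear in [4, 12]. None of these results is used without proof.

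**Organization and notation.** Section 2 sets up the model, Section 3 treats the quadratic dynamics, Section 4 states the theorems, and Section 5 concludes. Appendix A contains all proofs. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\mathbf 1$ is the all-ones vector. With $\kappa\ge3$ defined in (2.1), $X\lesssim Y$ means $X\le\kappa^{C}Y$ for a universal constant $C$. In particular, $C$ never depends on the iteration number.

## 2 Model and Population Curvature

### 2.1 Data and Response Model

Fix $d\ge r\ge3$, an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$, a unit vector $\bar u$, and numbers $\mu,\gamma>0$ and $0<\rho<1$. The inputs $x_1,\dots,x_N$ are independent copies of
$$x\sim\mathcal N\Big(\mu\bar u,\ \sum_{i=1}^d\lambda_iu_iu_i^\top\Big),\qquad \lambda_i=\gamma\rho^{i-1}.$$
Put $U=(u_1,\dots,u_r)$ and fix an orthogonal $V=(v_1,\dots,v_r)\in\mathbb R^{r\times r}$. The target is $W_\star=U\operatorname{diag}(\sigma_j)V^\top$, with all $\sigma_j>0$.

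Let $j_\star\le r$ maximize $|\bar u^\top u_j|$. Change the signs of $u_{j_\star}$ and $v_{j_\star}$ if necessary so that $\bar u^\top u_{j_\star}\ge0$. We call $j_\star$ the *head* index and the other $j\le r$ the *tail*. The misalignment and the condition number (written $\kappa_{\rm act}$ in [2]) are
$$\delta=\|\bar u-u_{j_\star}\|,\qquad \kappa=\frac{1+\mu^2/\lambda_{j_\star}}{(1-\rho)^2}\,\frac{\max_j\sigma_j}{\rho^{r-1}\min_j\sigma_j}.\tag{2.1}$$

Rescaling the inputs or the weights changes neither the hypotheses nor the conclusions of our theorems. We therefore assume $\gamma=1$ and $\max_j\sigma_j=1$. Since $r\rho^{r-1}\le1/(1-\rho)$ and $\mathbb E\|x\|^2\le\mu^2+1/(1-\rho)$, we have
$$3\le r\le\kappa,\qquad \mu^2\le\mathbb E\|x\|^2\le\kappa,\qquad \sigma_j\lambda_j\ge\kappa^{-1}\quad(j\le r).\tag{2.2}$$

### 2.2 Training Objective and Algorithms

The empirical loss of $W\in\mathbb R^{d\times r}$ is
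$$\mathcal L_N(W)=\frac1{2N}\sum_{n=1}^N\big(x_n^\top(WW^\top-W_\star W_\star^\top)x_n\big)^2 .$$
Each method sets $W_{k+1}=W_k-\alpha_kP_k$, where $\alpha_k$ is the first positive strict local minimizer of the loss along that ray. With $G=\nabla\mathcal L_N(W_k)$, the direction $P_k$ is

- $\operatorname{polar}(G)=G(G^\top G)^{-1/2}$ for Muon (M), defined when $G$ has full column rank;
- $G$ for GD (G);
- the entrywise sign of $G$ for SignGD (S).

Multiplying a direction by a positive number does not change the next iterate.

### 2.3 Population Curvature

The aligned input $\tilde x=x+\mu(u_{j_\star}-\bar u)$ has mean $\mu u_{j_\star}$. Its population Hessian at $W_\star$ and the associated quadratic are
$$HZ=4\,\mathbb E\big[(\tilde x^\top ZW_\star^\top\tilde x)\,\tilde x\tilde x^\top\big]W_\star,\qquad Q(Z)=\tfrac12\langle Z,HZ\rangle .$$
The map $\iota(z)=U\operatorname{diag}(z)V^\top$ is an isometry from $\mathbb R^r$ onto a subspace $\mathcal S$.

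**Proposition 2.1.** *We have $H\iota(z)=\iota(Kz)$, where*
$$K=\beta\beta^\top+\operatorname{diag}(\tau),\qquad \beta_j=2\sigma_j(\lambda_j+\mu^2 1_{\{j=j_\star\}}),\qquad \tau_j=8\sigma_j^2\lambda_j(\lambda_j+2\mu^2 1_{\{j=j_\star\}}).$$
*Moreover, $\|H\|_{\rm op}\lesssim1$ and $\lambda_{\min}(K)\gtrsim1$.*

See Appendix A.1 for the proof. All entries of $K$ are positive, and $\tau_j=2\beta_j^2$ on the tail.

## 3 A Warm-up: Muon and GD on the Population Quadratic

Write $Q(z)=Q(\iota(z))=\frac12z^\top Kz$. In these coordinates the GD direction is $Kz$. The Muon direction is $\operatorname{sign}(Kz)$, provided $Kz$ has no zero entry. Let $e\in\mathbb R^r$ be the standard basis vector of the head, and set
$$A=K_{j_\star j_\star},\qquad B=\sum_{j\ne j_\star}K_{j_\star j},\qquad D=\sum_{i,j\ne j_\star}K_{ij},$$
$$a=\frac{B+D}{A+B},\qquad z_0=\mathbf 1-(1+a)e,\qquad q=\frac{(A-D)^2}{(A+D)^2-4B^2}.$$
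This value of $a$ makes $\mathbf 1^\top Kz_0=0$. The hypothesis on the mean is that of [2].

**Assumption 3.1.**
$$\frac{\mu^2}{\gamma}>\rho^{j_\star-1}+\frac{4\sum_{j\ne j_\star}\sigma_j^2\rho^{2j-2}}{\sigma_{j_\star}\min_{j\ne j_\star}\sigma_j\rho^{j-1}}.$$

**Proposition 3.1.** *Under Assumption 3.1,*
$$\max\{B,D\}<A/4,\qquad 0<a<\tfrac12,\qquad \tfrac13<q<1,\qquad (Kz_0)_j\ge4\kappa^{-2}\quad(j\ne j_\star).$$

See Appendix A.2 for the proof. The tail entries of $Kz_0$ sum to $s=D-aB$, so its head entry is $-s$. Hence
$$Kz_0=s(w-e),\qquad 4\kappa^{-2}\le s\le D,\tag{3.1}$$
where $w$ is a probability vector supported on the tail. The gap of [2] is
$$g=\tfrac12(1-q)(1-a)(1-\|w\|^2),\qquad\text{where } 1-a=\frac{A-D}{A+B}.\tag{3.2}$$

**Proposition 3.2.** *Under Assumption 3.1, run both methods on $Q$ from $z_0$. For every $k\ge0$ the iterates are nonzero, and*
$$\frac{Q(z^{\rm M}_{k+1})}{Q(z^{\rm M}_k)}=q,\qquad \frac{Q(z^{\rm G}_{k+1})}{Q(z^{\rm G}_k)}\ge q+g,\qquad \min_j|(Kz_k^{\rm M})_j|\gtrsim\|z_k^{\rm M}\|.$$
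*Moreover, $g\gtrsim1$.*

See Appendix A.3 for the proof.

## 4 Main Results

### 4.1 Finite-step Muon–GD advantage

Let $Z_{\rm bal}=\iota(z_0)/\|z_0\|$. The methods share an initial matrix $W_0$ with
$$0<\|W_0-W_\star\|\le\varepsilon\min_j\sigma_j,\qquad \Big\|\frac{W_0-W_\star}{\|W_0-W_\star\|}-Z_{\rm bal}\Big\|\le\varepsilon.\tag{4.1}$$
For each method, write $\pi_k=\mathcal L_N(W_{k+1})/\mathcal L_N(W_k)$.

**Theorem 4.1.** *There is a universal $C_1>0$ with the following property. Assume the model of Section 2.1 and Assumption 3.1. Let $0<\varepsilon<1/4$, $0<\zeta<1$ and $N\ge\log^3(9/\zeta)$, and put*
$$\bar\varepsilon_N=\sqrt{\log^3(9/\zeta)/N},\qquad \theta=\varepsilon+\bar\varepsilon_N+\delta .$$
*With probability at least $1-\zeta$, the following holds for all $W_0$ satisfying (4.1) and all integers $T$ with*
$$1\le T\le\frac{\log(1/\theta)}{C_1\log\kappa}.\tag{4.2}$$
*The first $T$ steps of Muon and GD exist, their losses are positive through iteration $T$, and*
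$$\pi_k^{\rm G}-\pi_k^{\rm M}\ge g/2>0\qquad(0\le k<T),\tag{4.3}$$
$$\mathcal L_N(W_k^{\rm M})\le(1-g/2)^k\mathcal L_N(W_k^{\rm G})\qquad(0\le k\le T).\tag{4.4}$$

See Appendix A.5 for the proof.

**Remark 4.2.** Theorem 4.1 of [2] has the same conclusions under the conditions
$$N\ge C_0\,dr\log^3\frac{dr}{\zeta},\qquad 2\le T\le\frac{\log\big(1/(\varepsilon+\varepsilon_N+\delta)\big)}{C_1\log(\kappa/\eta)},$$
where $\varepsilon_N=\sqrt{dr\log^3(dr/\zeta)/N}$ and $\eta=(A-D)/(A+D)\in(0,1)$. Since $dr\ge9$, we have $\bar\varepsilon_N\le\varepsilon_N$. These conditions therefore imply ours, already with $C_0=1$. Our conditions do not involve $d$, although they still depend on $r$ through $\kappa$.

### 4.2 Extension to SignGD

SignGD depends on coordinates. The realization chosen in [2] has $j_\star=1$ and $d=m+r-1$ with $m\ge2$. In terms of the standard basis $e_i$ of $\mathbb R^d$, it is
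$$u_1=\frac1{\sqrt m}\sum_{i\le m}e_i,\qquad u_j=e_{m+j-1}\quad(2\le j\le r),\qquad |V_{ij}|=r^{-1/2}.\tag{4.5}$$

**Theorem 4.3.** *In the setting of Theorem 4.1, use this realization and suppose that (4.2) holds with $m\theta$ in place of $\theta$. On the same event, the first $T$ SignGD steps exist, the losses are positive, and*
$$\pi_k^{\rm S}-\pi_k^{\rm M}\ge(1-q)/12>0\qquad(0\le k<T).$$

This implies [2, Theorem 4.3]. Its proof, in Appendix A.6, is not needed for Theorem 4.1.

## 5 Conclusion

The separation between Muon and GD in [2] follows from plane geometry, two inner-product inequalities, a moment count and a one-variable perturbation argument. The proof shows that the required sample size is independent of the ambient dimension. The other restrictions of [2] remain: a local and nearly balanced initialization, exact line search, and a logarithmic horizon.

## Appendix A: Proofs

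Every real Gaussian variable $X$ satisfies $\|X\|_{L^{2k}}^2\le Ck\,\mathbb EX^2$ for $k\ge1$. Summing over coordinates with Minkowski's inequality and using (2.2) gives
$$\big(\mathbb E\|x\|^{2k}\big)^{1/k}\le Ck\kappa,\qquad\text{and likewise for }\tilde x.\tag{A.1}$$

### A.1 Proof of Proposition 2.1

The coordinates $\tilde x_i=u_i^\top\tilde x$ are independent, and all except the head are symmetric about zero. If $i\ne l$, one of $\tilde x_i,\tilde x_l$ is symmetric, so $\mathbb E[\tilde x_j^2\tilde x_i\tilde x_l]=0$. Therefore
$$H(u_jv_j^\top)=4\sigma_j\,\mathbb E[\tilde x_j^2\,\tilde x\tilde x^\top]W_\star=\sum_{i\le r}4\sigma_i\sigma_j\,\mathbb E[\tilde x_i^2\tilde x_j^2]\,u_iv_i^\top .$$
Thus $H$ acts on $\mathcal S$ as the second-moment matrix of the independent variables $2\sigma_j\tilde x_j^2$. Their means are $\beta_j$ and their variances are $\tau_j$, which gives the formula for $K$. By (2.2), $\lambda_{\min}(K)\ge\min_j\tau_j\ge8\kappa^{-2}$. By (A.1), $\|H\|_{\rm op}\le4\mathbb E\|\tilde x\|^4\lesssim1$. ∎

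### A.2 Proof of Proposition 3.1

Let $S_1$, $S_2$ and $\beta_{\min}$ be the sum, the sum of squares and the minimum of the tail entries of $\beta$. Multiplying Assumption 3.1 by $2\sigma_{j_\star}$ gives
$$\beta_{j_\star}>4S_2/\beta_{\min}\ge4S_1 .$$
Since $A\ge\beta_{j_\star}^2$, both $B=\beta_{j_\star}S_1$ and $D=S_1^2+2S_2\le3S_1^2$ are less than $A/4$. Hence $0<a<1/2$ and $q\ge(A-D)^2/(A+D)^2>1/3$. Positive definiteness of $K$ gives $B^2<AD$, so $q<1$.

Next, the identity
$$0=\mathbf 1^\top Kz_0=(\beta_{j_\star}+S_1)\,\beta^\top z_0+2S_2-a\tau_{j_\star}$$
shows that $\beta^\top z_0\ge-2S_2/\beta_{j_\star}>-\beta_{\min}$. For each tail index, therefore,
$$(Kz_0)_j=\beta_j(\beta^\top z_0+2\beta_j)\ge\beta_j^2\ge4\kappa^{-2}.\qquad∎$$

### A.3 Proof of Proposition 3.2

Use the inner product $\langle y,z\rangle_K=y^\top Kz$. Line search from $z$ with direction $p$ is the $K$-orthogonal projection onto $p^\perp$. It removes the fraction $\langle z,p\rangle_K^2/(\|z\|_K^2\|p\|_K^2)$ of the loss.

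**Muon.** By (3.1), the first direction is
$$b=\mathbf 1-2e=z_0-(1-a)e,\qquad\text{with}\quad \langle z_0,b\rangle_K=2s,\quad \|b\|_K^2=A-2B+D>3D.$$
The step length $\alpha=2s/\|b\|_K^2$ is thus less than $2/3$, and
$$z_1=(1-\alpha)z_0+\alpha(1-a)e .$$
Because $K$ has positive entries, every tail entry of $Kz_1$ is at least $(Kz_0)_j/3\ge\kappa^{-2}$. Because $\langle z_1,b\rangle_K=0$, the head entry equals their sum. So the second direction is $\mathbf 1$.

In the plane spanned by $\mathbf 1$ and $e$, Muon therefore projects $z_0\in\mathbf 1^\perp$ onto the line $b^\perp$, and then back onto the line $\mathbf 1^\perp$. The squared cosine of the angle between these lines is
$$\frac{\langle\mathbf 1,b\rangle_K^2}{\|\mathbf 1\|_K^2\|b\|_K^2}=\frac{(A-D)^2}{(A+2B+D)(A-2B+D)}=q .$$
Hence each of the two steps multiplies $Q$ by $q$, and $z_2=qz_0$. By positive homogeneity, $z_{k+2}=qz_k$ for all $k$. For $k=0,1$ we have $\min_j|(Kz_k)_j|\ge\kappa^{-2}$ and $\|z_k\|\le\sqrt r$. This gives $\min_j|(Kz_k)_j|\gtrsim\|z_k\|$ for all $k$.

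**The first GD step.** Consider any direction $p$ scaled so that $\langle z_0,p\rangle_K=\langle z_0,b\rangle_K$. It removes the fraction $(1-q)\|b\|_K^2/\|p\|_K^2$ of $Q(z_0)$. Convexity and the relation $b=z_0-(1-a)e$ give
$$\|p\|_K^2-\|b\|_K^2\ \ge\ 2\langle b,p-b\rangle_K\ =\ 2(1-a)\langle e,b-p\rangle_K .\tag{A.2}$$
Put $\chi=\|w\|^2$ and $h=(1-a)(1-\chi)$. The scaled GD direction is $p=2(w-e)/(1+\chi)$. We have $\langle e,b\rangle_K=B-A$, and $\langle e,w-e\rangle_K\le B-A$ because $w_j\le1$. The right side of (A.2) is therefore at least $2(A-B)h/(1+\chi)$. Since $2(A-B)\ge\|b\|_K^2$ and $1+\chi\le2-h$,
$$\frac{\|p\|_K^2}{\|b\|_K^2}\ge1+\frac h{2-h}=\frac1{1-h/2}.$$
So GD removes at most the fraction $(1-q)(1-h/2)=1-q-g$.

**Later GD steps.** Let $z,z',z''$ be consecutive GD iterates with $z,z'\ne0$. Line search gives $(Kz)^\top Kz'=0$. Also, $z''-z'$ is parallel to $Kz'$, and $z'-z$ is parallel to $Kz$. Hence
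$$\langle z,z''\rangle_K=\langle z,z'\rangle_K=\langle z',z'\rangle_K .$$
Cauchy–Schwarz yields $Q(z')^2\le Q(z)Q(z'')$. By induction the iterates are nonzero and the loss ratios are nondecreasing, so every ratio is at least $q+g$.

**Size of the gap.** Since $\|z_0\|_K^2,\|b\|_K^2\le r\|K\|_{\rm op}\lesssim1$, (3.1) gives
$$1-q=\frac{4s^2}{\|z_0\|_K^2\|b\|_K^2}\gtrsim1.$$
The tail has at least two indices and $s\le A\lesssim1$, so
$$1-\chi=\sum_jw_j(1-w_j)\ge\min_{j\ne j_\star}w_j\ge4\kappa^{-2}/s\gtrsim1 .$$
Together with $1-a>1/2$, these bounds give $g\gtrsim1$. ∎

### A.4 Empirical curvature estimate

Write $F(Y)=\mathcal L_N(W_\star+Y)$. Then $F(0)=0$ and $\nabla F(0)=0$.

**Lemma A.1.** *If $N\ge\log^3(9/\zeta)$, then with probability at least $1-\zeta$,*
$$\|\nabla^2F(Y)-H\|_{\rm op}\lesssim\bar\varepsilon_N+\delta+\|Y\|+\|Y\|^2\qquad\text{for all }Y.$$

*Proof.* Let $M_N=N^{-1}\sum_nx_n^{\otimes4}$ and $M=\mathbb E\tilde x^{\otimes4}$. We first bound $M_N-M$.

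The tensors $\Xi_n=x_n^{\otimes4}-\mathbb Ex^{\otimes4}$ are independent and centered. Since $\|x^{\otimes4}\|=\|x\|^4$, (A.1) gives $\mathbb E\|\Xi_n\|^k\le(Lk^2)^k$ for all $k\ge1$, with $L\lesssim1$. Choose an even integer $\ell$ with $\log(1/\zeta)\le\ell\le\log(9/\zeta)$, so that $N\ge\ell^3$. Expand
$$\mathbb E\Big\|\sum_n\Xi_n\Big\|^\ell=\sum_{n_1,\dots,n_\ell}\mathbb E\big[\langle\Xi_{n_1},\Xi_{n_2}\rangle\cdots\langle\Xi_{n_{\ell-1}},\Xi_{n_\ell}\rangle\big].$$
A term vanishes if some index occurs exactly once. Group the other terms by the partition of $\{1,\dots,\ell\}$ that records which indices are equal. There are at most $\ell^\ell$ partitions. By Cauchy–Schwarz and independence, one with block sizes $k_i\ge2$ contributes at most $L^\ell\prod_i(Nk_i^{2k_i})$. For $2\le k\le\ell$ we have $k^3\le3^k$ and $k^4\le\ell N$, so
$$Nk^{2k}=k^3\cdot kN\cdot(k^4)^{k/2-1}\le3^k(\ell N)^{k/2}.$$
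The whole sum is therefore at most $(3L\sqrt{\ell^3N})^\ell$. By Markov's inequality, $\|M_N-\mathbb Ex^{\otimes4}\|\le9L\bar\varepsilon_N$ outside an event of probability at most $3^{-\ell}\le\zeta$.

Since $\|x-\tilde x\|=\mu\delta$, telescoping gives $\|x^{\otimes4}-\tilde x^{\otimes4}\|\le4\mu\delta(\|x\|^3+\|\tilde x\|^3)$. By (A.1), the expectation of this bound is $\lesssim\delta$, and $\|M\|\lesssim1$. As $\bar\varepsilon_N\le1$ and $\delta\le2$, on the good event we have
$$\|M_N-M\|\lesssim\bar\varepsilon_N+\delta,\qquad \|M_N\|\lesssim1 .$$

Now let $W=W_\star+Y$ and $\|P\|=1$. Differentiating the loss twice gives
$$\langle P,\nabla^2F(Y)P\rangle=\big\langle M_N,\ 4(PW^\top)^{\otimes2}+2(WW^\top-W_\star W_\star^\top)\otimes PP^\top\big\rangle,$$
whereas $\langle P,HP\rangle=\langle M,4(PW_\star^\top)^{\otimes2}\rangle$. Since $\|W_\star\|_{\rm op}=1$, the two differ by at most
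$$4\|M_N-M\|+6\|M_N\|\,(2\|Y\|+\|Y\|^2).\qquad∎$$

### A.5 Proof of Theorem 4.1

Work on the event of Lemma A.1, which does not depend on $W_0$ or $T$. For either method, let
$$Z_k=\|W_0-W_\star\|\,\iota(z_k)/\|z_0\|$$
be its iterates on $Q$. On $\mathcal S$ we have $\|Z\|^2\lesssim Q(Z)\lesssim\|Z\|^2$, and all quadratic loss ratios lie in $[1/3,1]$. Hence, uniformly in $k$,
$$0<\|Z_k\|\lesssim\varepsilon,\qquad \|Z_k\|\lesssim\|Z_{k+1}\|\lesssim\|Z_k\|.\tag{A.3}$$

**Lemma A.2.** *There is a universal $c>0$ such that the following holds for either method and every $k$. Suppose $\theta\le\omega\le\kappa^{-c}$ and $\|Y-Z_k\|\le\omega\|Z_k\|$. Then the step $Y\mapsto Y_+$ of the method on $F$ exists and decreases $F$, and*
$$\Big|\frac{F(Y)}{Q(Z_k)}-1\Big|\le\kappa^c\omega,\qquad \|Y_+-Z_{k+1}\|\le\kappa^c\omega\|Z_{k+1}\|.$$

*Proof.* No implied constant below depends on $c$, which is chosen last. Put $R=\|Z_k\|$.

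Suppose that $\|X\|\lesssim R$ and $\|X'-X\|\lesssim\omega R$. By Lemma A.1 and (A.3), $\|\nabla^2F-H\|_{\rm op}\lesssim\theta\le\omega$ on the segment from $0$ to $X'$. Integrating along it, and then using $\|H\|_{\rm op}\lesssim1$ to pass from $X'$ to $X$, we obtain
$$\|\nabla^2F(X')-H\|_{\rm op}\lesssim\omega,\qquad \|\nabla F(X')-HX\|\lesssim\omega R,\qquad |F(X')-Q(X)|\lesssim\omega R^2.\tag{A.4}$$
Take $(X,X')=(Z_k,Y)$. Since $Q(Z_k)\gtrsim R^2$, the first inequality of the lemma follows. Also, the gradients $G=HZ_k$ and $G'=\nabla F(Y)$ satisfy $\|G'-G\|\lesssim\omega R$.

*The direction.* For GD, regard each gradient as a single column of length $dr$, so that its polar factor is the normalized gradient. For both methods, Propositions 2.1 and 3.2 then give $\sigma_{\min}(G)\gtrsim R$. Thus $G'$ has full column rank when $c$ is large. Let $P,P'$ be the polar factors of $G,G'$, and write $G=PS$ with $S\succ0$. Since $P$ and $P'$ have orthonormal columns,
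$$\langle G,P-P'\rangle=\tfrac12\operatorname{tr}\big[S(P-P')^\top(P-P')\big]\ge\tfrac12\sigma_{\min}(G)\|P-P'\|^2 .$$
Likewise $\langle G',P'-P\rangle\ge0$. Adding these and applying Cauchy–Schwarz gives
$$\|P'-P\|\le2\|G'-G\|/\sigma_{\min}(G)\lesssim\omega .$$
Note also that $P\in\mathcal S$ and $1\le\|P\|=\|P'\|\le\sqrt r\lesssim1$.

*The step length.* Write $Z_{k+1}=Z_k-\alpha P$, where $0<\alpha\lesssim R$ by (A.3). The derivative of $t\mapsto Q(Z_k-tP)$ is $\Lambda(t-\alpha)$, where $\Lambda=\langle P,HP\rangle\gtrsim1$. Let $\phi(t)=F(Y-tP')$. For $0\le t\le\alpha+R$, (A.4) applies to $X=Z_k-tP$ and $X'=Y-tP'$, and gives
$$|\phi'(t)-\Lambda(t-\alpha)|=\big|\langle\nabla F(X')-HX,P'\rangle+\langle HX,P'-P\rangle\big|\lesssim\omega R,$$
$$|\phi''(t)-\Lambda|=\big|\langle P',(\nabla^2F(X')-H)P'\rangle+\langle P'+P,H(P'-P)\rangle\big|\lesssim\omega .$$
For large $c$, it follows that $\phi''>0$ on this interval and that $\phi'(\alpha+R)>0$. On the other hand, $\phi'(0)=-\langle G',P'\rangle<0$. So $\phi'$ has exactly one zero $\alpha'$ in the interval. It is the first positive strict local minimizer, and $\phi(\alpha')<\phi(0)$.

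The bound on $\phi'$ at $t=\alpha'$ gives $|\alpha'-\alpha|\lesssim\omega R$. Therefore
$$\|Y_+-Z_{k+1}\|\le\|Y-Z_k\|+\alpha\|P'-P\|+|\alpha'-\alpha|\,\|P'\|\lesssim\omega R\lesssim\omega\|Z_{k+1}\|.\qquad∎$$

*Proof of Theorem 4.1.* Since $g\gtrsim1$, we can fix a universal $C_1\ge2c$ with $\kappa^{2c-C_1}\le g/12$. Put $\omega_k=\kappa^{ck}\theta$. By (4.2), for $0\le k\le T$,
$$\kappa^c\omega_k\le\kappa^{(2c-C_1)T}\le g/12<1 .$$
Let $Y_k=W_k-W_\star$. Condition (4.1) gives $\|Y_0-Z_0\|\le\omega_0\|Z_0\|$. Induction with Lemma A.2 shows that the steps exist and that, for $0\le k\le T$,
$$\|Y_k-Z_k\|\le\omega_k\|Z_k\|,\qquad \Big|\frac{\mathcal L_N(W_k)}{Q(Z_k)}-1\Big|\le\frac g{12}.$$
The losses are therefore positive. Each quadratic loss ratio is at most one, so $\pi_k$ differs from it by at most $(g/6)/(1-g/12)\le g/4$. Proposition 3.2 now gives (4.3).

Finally, $\pi_k^{\rm G}\le1$ implies $\pi_k^{\rm M}\le\pi_k^{\rm G}-g/2\le(1-g/2)\pi_k^{\rm G}$. Taking the product over the steps gives (4.4). ∎

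### A.6 Proof of Theorem 4.3

Put $\nu=\sqrt m\ge\sqrt2$. If $y\in\mathbb R^r$ has no zero entry, (4.5) gives
$$\operatorname{sign}\iota(y)=\sqrt r\,\iota(\nu\operatorname{sign}y_1,\operatorname{sign}y_2,\dots,\operatorname{sign}y_r),\qquad \min_{i,j}|\iota(y)_{ij}|\ge\frac{\min_j|y_j|}{\nu\sqrt r}.\tag{A.5}$$
So when the tail of $Kz$ is positive, the SignGD direction on $Q$ is $b_\pm=(\pm\nu,1,\dots,1)$, according to the sign of the head.

**The orbit.** By (3.1), the vectors
$$z_\pm=z_0+\frac{s(\nu\mp1)}{\nu A\pm B}\,e$$
satisfy $\langle z_\pm,b_\pm\rangle_K=0$. Since $s,B<A/4$, the coefficients of $e$ lie in $(0,2/3)$. Hence each tail entry of $Kz_\pm$ is at least $4\kappa^{-2}$. By orthogonality, the head entry is $\mp1/\nu$ times the tail sum.

Thus SignGD projects $z_0$ and $z_+$ onto $\mathbb Rz_-$, and projects $z_-$ onto $\mathbb Rz_+$. The heads of $z_0$ and $z_+$ have absolute value below one, and their tail entries equal one. Hence $z_0^\top Kz_->0$ and $z_+^\top Kz_->0$. After the first step, the iterates therefore alternate between positive multiples of $z_-$ and $z_+$.

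**The quadratic gap.** For the first step, apply (A.2) with $p=2b_-/(\nu+1)$:
$$\|p\|_K^2-\|b\|_K^2\ge2(A-D)\frac{\nu-1}{\nu+1}\ge\frac A4\ge\frac{\|b\|_K^2}5 .$$
This step removes at most the fraction $\frac56(1-q)$. Each later step removes a fraction equal to the squared sine of the $K$-angle between $b_+$ and $b_-$, namely
$$\frac{4(AD-B^2)}{(\nu A+D/\nu)^2-4B^2}.$$
At $\nu=1$ this expression equals $1-q$. Since $(\nu A+D/\nu)^2\ge2A^2\ge\frac65(A+D)^2$, it is again at most $\frac56(1-q)$. Every quadratic SignGD loss ratio is thus at least $q+(1-q)/6$, and (A.3) holds.

**The transfer.** By (A.5) and the description of the orbit, every entry of $G=HZ_k$ has magnitude $\gtrsim\|Z_k\|/m$. Add the hypothesis $m\omega\le\kappa^{-c}$ to Lemma A.2, enlarging $c$ if needed. Then $\operatorname{sign}G'=\operatorname{sign}G$, so we may take
$$P'=P=\operatorname{sign}(G)/\sqrt{dr}\in\mathcal S,\qquad \|P\|=1.$$
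The rest of the proof of the lemma applies unchanged.

Since $1-q\gtrsim1$, we can enlarge $C_1$ so that also $\kappa^{2c-C_1}\le(1-q)/72$. Then $m\kappa^c\omega_k\le(1-q)/72$ for $k\le T$. The induction in Appendix A.5 shows that the steps exist and the losses are positive. It also places each empirical loss ratio of Muon and SignGD within $(1-q)/24$ of its quadratic value. The remaining gap is at least $(1-q)/12$. ∎
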